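\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{assumption}[theorem]{\indent Assumption}
\newtheorem{definition}{\indent Definition}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\begin{document}
\title{An Accelerated Proximal Gradient Method with the Optimal Leading Constant for Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Accelerated proximal gradient methods for convex composite multiobjective optimization are known to reduce the merit function to about $2LR/k^2$ with $k$ gradient evaluations, while the lower bound inherited from scalar optimization is about $LR/k^2$. We close this gap for every fixed number $m$ of objectives. Our method has merit at most $LR/(k-O(m\log k))^2$, so its leading constant is optimal among deterministic first-order methods. It also satisfies the existing bound $2LR/(k(k+3))$ for all $k$ and $m$. The method needs neither $R$ nor the number of iterations in advance, and both bounds hold with $R$ replaced by the squared distance to a single weakly Pareto optimal point.

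\section{Introduction}
Many decision problems have several criteria that no single point minimizes together. One then looks for a point at which the criteria cannot all be improved, and asks how many gradient evaluations are needed to approximate such a point.

We study this question for the problem
\begin{equation}\label{mop}
(MOP)\quad \min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i,
\end{equation}
where $f_i,g_i:\R^n\to\R$ are convex and every $\nabla f_i$ is $L$-Lipschitz. Accuracy is measured by the merit function $u_0$ of \cite{merit}.

Tanabe et al.\ \cite{tfy} proved $u_0(x_k)\le 2LR/(k+1)^2$ for a multiobjective FISTA. Here $R$ is a squared radius, defined in \eqref{R}, of the part of the weak Pareto set lying below the starting point. Monotone variants \cite{nfy}, other momentum factors \cite{tfy2} and schemes derived from inertial dynamics \cite{sp} followed. Huang \cite{huang} combined the extrapolation coefficient $\frac{k+\alpha-4}{k+\alpha-1}$, $\alpha\ge3$, with varying step sizes. The main theorem of that paper states that
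$$u_0(x_k)\le\frac{L(\alpha-1)^2R'}{2(k+\alpha-1)^2},$$
where $R'$ is a variant of $R$ that satisfies $R'\ge4R$ when $x_0=0$. More recently, Huang \cite{huang2} obtained $2LR/(k(k+3))$ for $\alpha=3$. Rates $o(k^{-2})$ for $\alpha>3$ are studied in \cite{zy,huang2}. They concern one problem at a time and do not lower the worst-case constant $2$.

For one objective the optimal constant is $1$. It is attained by the optimized gradient method (OGM) \cite{dt,kf} and, for composite problems, by OptISTA \cite{optista}. The matching lower bound is due to Drori \cite{drori}. Further composite extensions of optimized methods appear in \cite{ba,item}. The gain comes from a cocoercivity inequality between consecutive gradients of the same function; see \cite{ppr}. A multiobjective method changes its weights at every step, so its consecutive directions belong to different functions. Fixing the weights does not solve this difficulty: the minimizers of a weighted sum need not lie below the starting point, and $R$ does not control their distance from it.

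We show that the constant $1$ is nevertheless attainable. Our main result, Theorem \ref{main}, gives after $k$ gradient evaluations a point $\hat x_k$ with $F(\hat x_k)\le F(x_0)$ and
$$u_0(\hat x_k)\le\frac{LD^2}{\max\left\{\tfrac12k(k+3),\ \big(k-2400\,m\log(4k)\big)_+^2\right\}},\qquad D^2\le R.$$
To our knowledge, no leading constant below $2$ was previously known for any $m\ge2$.

The method works in epochs. During an epoch the weights stay in a narrow multiplicative box, and we prove that steps as long as those of OGM are then valid. A logarithmic potential shows that the box has to be moved only $O(m\log k)$ times. The step lengths are chosen so that unsuccessful long steps never spoil the earlier bound. We use Nesterov's estimate functions and his treatment of max-type objectives \cite[Sections 2.2--2.3]{nes}, the cocoercivity argument of \cite{kf,ppr}, and the analytic center and logarithmic potential of interior-point methods \cite{ren}.

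\section{Preliminary Results}
Inequalities between vectors are componentwise. We write $\one=(1,\dots,1)^T$ and $t_+=\max\{t,0\}$, and $\Delta^m$ is the standard simplex. The norm is Euclidean and $\log$ is the natural logarithm. For a convex $\psi:\R^n\to\R$, the point $z^+=\prox_\psi(z)$ minimizes $\psi+\frac12\|\cdot-z\|^2$. It satisfies $z-z^+\in\partial\psi(z^+)$ and
\begin{equation}\label{prox}
\psi(z^+)+\tfrac12\|z^+-z\|^2+\tfrac12\|w-z^+\|^2\le\psi(w)+\tfrac12\|w-z\|^2\qquad\forall w\in\R^n.
\end{equation}

A point $x$ is weakly Pareto optimal if no $z$ satisfies $F_i(z)<F_i(x)$ for all $i$. The set $X^*$ of these points is the zero set of the nonnegative function \cite{merit}
$$u_0(x):=\sup_{z\in\R^n}\min_{i}\,[F_i(x)-F_i(z)].$$
Fix a starting point $x_0$ and let $\mathcal L=\{x:F(x)\le F(x_0)\}$. The hypothesis used in \cite{tfy,huang2} is that each $x\in\mathcal L$ admits $\bar x\in X^*$ with $F(\bar x)\le F(x)$, and that
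\begin{equation}\label{R}
R:=\sup_{F^*\in F(X^*\cap\mathcal L)}\ \inf_{z\in F^{-1}(\{F^*\})}\|z-x_0\|^2<\infty.
\end{equation}
We call this the \emph{standard hypothesis}. The constant $R'$ of \cite{huang} has $4\|2x_0-z\|^2+\|x^1-z\|^2$ in place of $\|z-x_0\|^2$, where $x^1$ is the first iterate. It is finite exactly when $R$ is. We need less. Put
$$\phi(x):=\max_i\,[F_i(x)-F_i(x_0)].$$

\begin{assumption}\label{ass}
The function $\phi$ attains its minimum $\phi^*$. We denote by $x^*$ the minimizer nearest to $x_0$, and set $D=\|x_0-x^*\|$.
\end{assumption}

\begin{lemma}\label{compare}
(i) Under Assumption \ref{ass}, $u_0(x)\le\phi(x)-\phi^*$ for all $x$. In particular, $x^*\in X^*$.

(ii) The standard hypothesis implies Assumption \ref{ass}, with $D^2\le R$.
\end{lemma}
\begin{proof}
(i) Given $z$, let $i$ attain the maximum in $\phi(z)$. Then $F_i(x)-F_i(z)\le\phi(x)-\phi(z)\le\phi(x)-\phi^*$.

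(ii) Since $\mathcal L=\{\phi\le\phi(x_0)\}$, there is a minimizing sequence $w_j$ of $\phi$ in $\mathcal L$. The hypothesis gives $w_j'$ with $F(w_j')\le F(w_j)$ and $\|w_j'-x_0\|^2\le R+1/j$. Any cluster point of $\{w_j'\}$ minimizes the continuous function $\phi$ and lies within $\sqrt R$ of $x_0$.
\end{proof}

The converse of (ii) fails. For $F(\xi_1,\xi_2)=(\xi_1^2,\xi_2)$ and $x_0=(1,0)$, we have $D^2=2$ and $R=\infty$.

\emph{Normalization.} Replacing $F_i$ by $(F_i-F_i(x_0))/L$, we assume in the algorithm and its analysis that $L=1$ and $F(x_0)=0$. Thus $\phi=\max_iF_i$. The $k$th gradient evaluation returns all $f_i(y_k)$ and $\nabla f_i(y_k)$ at one point $y_k$. It determines the vector function $\ell_k$ with convex components
$$\ell_{k,i}(w):=f_i(y_k)+\langle\nabla f_i(y_k),w-y_k\rangle+g_i(w).$$
By \cite[Theorem 2.1.5]{nes}, for all $w,y\in\R^n$,
\begin{gather}
\ell_k(w)\le F(w)\le\ell_k(w)+\tfrac12\|w-y_k\|^2\one,\label{descent}\\
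f_i(w)\ge f_i(y)+\langle\nabla f_i(y),w-y\rangle+\tfrac12\|\nabla f_i(w)-\nabla f_i(y)\|^2.\label{coco}
\end{gather}

The method maintains an estimate function together with a separate slack for each objective.

\begin{definition}
A tuple $S=(A,x,z,c,s)$ with $A>0$, $x,z\in\R^n$, $c\in\R$ and $s\in\R^m$ is a \emph{certificate} if
\begin{gather}
AF(x)+s\le c\one,\tag{C1}\\
c+\tfrac12\|w-z\|^2\le A\phi(w)+\tfrac12\|w-x_0\|^2\qquad\forall w\in\R^n.\tag{C2}
\end{gather}
For $\beta\in[0,1]$, the \emph{mixture} $(1-\beta)S\oplus\beta\tilde S$ is the tuple obtained by taking this convex combination of each of the five quantities $A$, $Ax$, $z$, $c$, $s$.
\end{definition}

\begin{lemma}\label{cert}
A mixture of certificates is a certificate. Under Assumption \ref{ass}, a certificate with $s\ge0$ satisfies
$$\phi(x)\le\frac cA\le\phi^*+\frac{D^2}{2A},\qquad\|z-x^*\|\le D.$$
\end{lemma}
\begin{proof}
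Mixing preserves (C1) by convexity of the $F_i$, and (C2) by convexity of $\|w-\cdot\|^2$. If $s\ge0$, then (C1) gives $c\ge A\phi(x)\ge A\phi^*$. The remaining bounds follow from (C2) with $w=x^*$.
\end{proof}

\section{An optimized proximal gradient method for multiobjective optimization}
We describe the initialization and the two subproblems, and then state the algorithm.

\emph{Initialization.} Let $y_1=x_0$ and $Q_i(w)=\ell_{1,i}(w)+\frac12\|w-x_0\|^2$. Take the usual proximal gradient step
$$x^+=\arg\min_w\max_iQ_i(w),\qquad v=\max_iQ_i(x^+),\qquad r=\|x^+-x_0\|.$$
By \eqref{prox} and \eqref{descent}, we have $\phi(x^+)\le v\le0$ and
\begin{equation}\label{first}
v+\tfrac12\|w-x^+\|^2\le\max_iQ_i(w)\le\phi(w)+\tfrac12\|w-x_0\|^2\qquad\forall w.
\end{equation}
If $r=0$, this shows that $x_0$ minimizes $\phi$, and we return $x_0$. Assume from now on that $r>0$, and put
$$t_i(w)=v+r^2/40-Q_i(w).$$
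All $t_i$ are concave and positive at $x^+$. By \eqref{first}, the closed set $\{w:t(w)\ge0\}$ lies in the ball of radius $r$ about $x^+$. Let $x_1$ maximize $\prod_it_i$ on this set; equivalently, it maximizes the concave function $\sum_i\log t_i$. This requires no further gradient evaluation. Define $S_1=(A_1,x_1,z_1,c_1,s_1)$ by
\begin{equation}\label{init}
A_1=\tfrac{19}{20},\quad z_1=A_1x^++(1-A_1)x_0,\quad c_1=A_1(v+r^2/40),\quad s_1=A_1t(x_1)>0.
\end{equation}

\emph{Epochs.} The iterations $k\ge2$ are divided into consecutive epochs. An epoch that starts with slack $\bar s>0$ uses
\begin{equation}\label{box}
p_i=\frac{1/\bar s_i}{\sum_j1/\bar s_j},\qquad
\Lambda=\{\lambda\in\Delta^m:\tfrac56p\le\lambda\le\tfrac76p\},\qquad
h(\xi)=\max_{\lambda\in\Lambda}\langle\lambda,\xi\rangle.
\end{equation}
The function $h$ is sublinear and nondecreasing, and $h(\xi+\tau\one)=h(\xi)+\tau$ for $\tau\in\R$. We measure changes of the slack by $\operatorname{dev}(s)=\max_i|s_i/\bar s_i-1|$.

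\emph{Extrapolation.} Consider iteration $k$, and write $S_{k-1}=(A,x,z,c,s)$. Given $\nu_k\in[1,\sqrt2]$, let
\begin{equation}\label{coef}
a_k=\tfrac12+\sqrt{\tfrac14+\nu_k^2A},\qquad b_k=\frac{(\nu_k^2-1)A}{a_k},\qquad d_k=a_k-b_k,\qquad y_k=\frac{Ax+a_kz}{A+a_k}.
\end{equation}
Since $a_k^2=a_k+\nu_k^2A$, we have
\begin{equation}\label{ident}
a_kd_k=A+a_k,\qquad 0\le a_kb_k\le A,\qquad 0<d_k\le a_k.
\end{equation}
The choice $\nu_k=1$ corresponds to the step length of FISTA, and $\nu_k=\sqrt2$ to that of OGM.

\emph{Trial step.} Define the model $M_k$ by
\begin{equation}\label{model}
a_kM_k(w)=\max\Big\{h\big(a_k\ell_k(w)\big),\ h\big(a_k\ell_k(w)-b_k\ell_{k-1}(w)\big)+b_kP_{k-1}(w)\Big\},
\end{equation}
where the affine function $P_{k-1}$ comes from the preceding iteration and is defined below. Terms multiplied by $b_k$ are omitted when $b_k=0$, which will be the case in the first iteration of every epoch. The $i$th component of $a_k\ell_k-b_k\ell_{k-1}$ is an affine function plus $d_kg_i$, so $M_k$ is convex. The trial tuple $S'=(A',x',z',c',s')$ is given by
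\begin{equation}\label{trial}
\begin{gathered}
A'=A+a_k,\qquad z'=\prox_{a_kM_k}(z),\qquad G_k=(z-z')/a_k,\qquad x'=y_k-G_k,\\
c'=c+a_kM_k(z')+\tfrac12\|z'-z\|^2,\qquad s'=c'\one-A'\big(\ell_k(x')+\tfrac12\|G_k\|^2\one\big).
\end{gathered}
\end{equation}
We set $P_k(w)=M_k(z')+\langle G_k,w-z'\rangle$. Then $P_k\le M_k$, because $G_k\in\partial M_k(z')$. By \eqref{ident},
\begin{equation}\label{avg}
A'x'=Ax+b_kz+d_kz'.
\end{equation}

\emph{Safe step.} This step uses the same gradients with the smaller weight $d_k$. With $\psi_k=\max_i\ell_{k,i}$, define $S''$ by
\begin{equation}\label{safe}
\begin{gathered}
A''=A+d_k,\qquad z''=\prox_{d_k\psi_k}(z),\qquad A''x''=Ax+d_kz'',\\
c''=c+d_k\psi_k(z'')+\tfrac12\|z''-z\|^2,\qquad s''=s.
\end{gathered}
\end{equation}

As in \cite{tfy,huang}, subproblems are solved exactly. The one in \eqref{safe} has the same form as in those papers. The one in \eqref{trial} has a dual over a polytope in $\R^{2m}$, whose objective is evaluated through the proximal operator of a nonnegative combination of the $g_i$.

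\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Optimized Proximal Gradient Method for Multiobjective Optimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The point $x_0$ and the normalized problem.
\STATE Compute $x^+$, $v$ and $S_1$. Set $\kappa_1=1/25$ and start an epoch with $\bar s=s_1$.
\FOR{$k=2,3,\dots$}
\STATE Set $\delta_k=0$ if $k\le5$ or if $k$ is the first iteration of its epoch. Otherwise set $\delta_k=\min\{\kappa_{k-1}/2,\sqrt2-1\}$.
\STATE With $\nu_k=1+\delta_k$, compute $y_k$ by \eqref{coef}, evaluate the gradients at $y_k$, and compute $S'$ by \eqref{trial}.
\IF{$\operatorname{dev}(s')<1/14$}
\STATE Accept the trial step: $S_k=S'$ and $\kappa_k=\kappa_{k-1}+\delta_k$.
\ELSE
\STATE Compute $S''$ by \eqref{safe} and the least $\beta\in(0,1]$ with $\operatorname{dev}((1-\beta)s_{k-1}+\beta s')=1/14$.
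\STATE Set $S_k=(1-\beta)S''\oplus\beta S'$ and $\kappa_k=\kappa_{k-1}-\delta_k$.
\STATE End the epoch and start a new one with $\bar s=s_k$.
\ENDIF
\ENDFOR
\ENSURE After any $k\ge1$ evaluations, $\hat x_k=x_k$ if $c_k/A_k\le v$, and $\hat x_k=x^+$ otherwise.
\end{algorithmic}
\end{algorithm}

Every iteration starts with $\operatorname{dev}(s_{k-1})<1/14$. Hence $\beta$ exists when it is needed, and $s_k>0$ for all $k$. Also $0<\kappa_k\le k$. Putting $\beta=1$ for an accepted step, we obtain in both cases from \eqref{avg} and \eqref{safe}
\begin{equation}\label{avg2}
A_k=A_{k-1}+\beta b_k+d_k,\qquad A_kx_k=A_{k-1}x_{k-1}+\beta b_kz_{k-1}+d_kz_k.
\end{equation}

The number $\kappa_k$ records a lead over the growth $2\sqrt{A_k}\approx k$ of FISTA, and each iteration risks at most half of it. The next theorem makes this precise. Let $E_k$ be the number of epochs that have ended by the end of iteration $k$.

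\begin{theorem}\label{growth}
We have $k(k+3)/4\le A_k\le k(k+1)/2$ for $k\ge2$, and
$$\sqrt{2A_k}\ge k-1.6E_k-3\log(4k)\qquad\text{for }k\ge5.$$
\end{theorem}
\begin{proof}
If $A_{k-1}\le k(k-1)/2$, then $a_k^2-a_k\le k(k-1)$, so $a_k\le k$. Since $A_1\le1$ and $A_k\le A_{k-1}+a_k$, the upper bound follows by induction.

Put $\tau=\sqrt{A_{k-1}}\ge\frac12$ and $\nu=\nu_k$. Then $\nu\tau+\frac12\le a_k\le\nu\tau+\frac34$, and so
$$a_k\ge\nu\tau+\frac{\nu^2}4,\qquad d_k=1+\frac{\tau^2}{a_k}\ge1+\frac\tau\nu-\frac3{4\nu^2}\ge\frac\tau\nu+\frac1{4\nu^2}.$$
Thus $2\sqrt{A_k}-2\sqrt{A_{k-1}}$ is at least $\nu=1+\delta_k$ if the step is accepted, and at least $1/\nu\ge1-\delta_k$ otherwise. In both cases it is at least $1+\kappa_k-\kappa_{k-1}$.

For $k\le5$ we have $b_k=0$ and $A_k=A_{k-1}+\frac12+\sqrt{\frac14+A_{k-1}}$. This gives $A_2>2.54$, $A_3>4.71$, $A_4>7.44$ and $A_5>10.7$. Hence $2\sqrt{A_5}>6.54=5+\frac32+\kappa_5$, and by induction
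\begin{equation}\label{lead}
2\sqrt{A_k}\ge k+\tfrac32+\kappa_k\qquad(k\ge5).
\end{equation}
Together with the listed values, this proves $A_k\ge k(k+3)/4$ for $k\ge2$.

Let $\Psi_j=\kappa_j+\log_2\kappa_j$ and $\bar\delta=\sqrt2-1$, and consider the iterations $6,\dots,k$. At most $E_k$ of them begin an epoch, and these leave $\Psi$ unchanged. At most $E_k$ end an epoch, and these decrease $\Psi$ by at most $\bar\delta+1=\sqrt2$. Every other iteration either adds $\bar\delta$ to $\kappa$ or multiplies it by $3/2$, and so increases $\Psi$ by at least $\bar\delta$. Therefore
$$\kappa_k\ge\Psi_k-\log_2k\ge\bar\delta(k-5-2E_k)-\sqrt2E_k-\log_2(25k).$$
With \eqref{lead}, this yields $2\sqrt{A_k}\ge\sqrt2k-2.25E_k-5.3-\log_2k$. Dividing by $\sqrt2$ gives the claim.
\end{proof}

\section{Convergence Rate of Algorithm \ref{alg}}
It remains to show that the tuples $S_k$ are certificates and that $E_k$ is small. A single model $M_k$ need not lie below $\phi$. The box $\Lambda$ is narrow enough, however, for the weighted average of the models of an epoch to do so.

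\begin{proposition}\label{lower}
If an epoch begins with iteration $k_0+1$ and contains iteration $k$, then
$$\sum_{j=k_0+1}^ka_jM_j(w)\le\Big(\sum_{j=k_0+1}^ka_j\Big)\phi(w)\qquad\forall w\in\R^n.$$
\end{proposition}
\begin{proof}
We have $b_{k_0+1}=0$. For $k_0+2\le j\le k$, step $j-1$ was accepted, so $A_{j-1}=a_{j-1}d_{j-1}\le a_{j-1}^2$. Since $a_j\ge\nu_j\sqrt{A_{j-1}}$,
\begin{equation}\label{bsmall}
b_j\le(\nu_j-1/\nu_j)\sqrt{A_{j-1}}\le a_{j-1}/\sqrt2\le\tfrac57a_{j-1}.
\end{equation}

Fix $w$, and put $e_j=\phi(w)\one-\ell_j(w)\ge0$ and $H_j=h(e_j)$. Any $\lambda,\lambda'\in\Lambda$ satisfy $\lambda\ge\frac57\lambda'$. Hence
$$-H_j\le h(-e_j)\le-\tfrac57H_j.$$
Let $\gamma_j=M_j(w)-\phi(w)+H_j$. Since $M_j(w)\ge h(\ell_j(w))=\phi(w)+h(-e_j)$, we have $\gamma_j\ge0$. By sublinearity of $h$ and $P_{j-1}\le M_{j-1}$, the second entry of the maximum in \eqref{model} is at most
$$(a_j-b_j)\phi(w)+a_jh(-e_j)+b_jH_{j-1}+b_jM_{j-1}(w)=a_j\phi(w)+a_jh(-e_j)+b_j\gamma_{j-1}.$$
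The first entry equals the right side without its last, nonnegative, term. Consequently
$$a_j\gamma_j\le\tfrac27a_jH_j+b_j\gamma_{j-1}.$$
Summing and using \eqref{bsmall}, we get $\sum a_j\gamma_j\le\frac27\sum a_jH_j+\frac57\sum a_j\gamma_j$. Thus $\sum a_j(\gamma_j-H_j)\le0$, which is the assertion.
\end{proof}

\begin{proposition}\label{valid}
Every $S_k$ is a certificate.
\end{proposition}
\begin{proof}
For $S_1$, condition (C1) follows from $F_i\le Q_i$. To get (C2), multiply \eqref{first} by $A_1$, add $\frac12(1-A_1)\|w-x_0\|^2$, and use
$$A_1\|w-x^+\|^2+(1-A_1)\|w-x_0\|^2=\|w-z_1\|^2+A_1(1-A_1)r^2.$$
Suppose that $S_1,\dots,S_{k-1}$ are certificates, and write $S_{k-1}=(A,x,z,c,s)$. By Lemma \ref{cert}, it suffices to treat $S'$ and $S''$.

For $S'$, condition (C1) follows from \eqref{descent}. Let the current epoch begin with iteration $k_0+1$. The steps $k_0+1,\dots,k-1$ were accepted, so adding \eqref{prox} over the trial steps of this epoch gives
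$$c'+\tfrac12\|w-z'\|^2\le c_{k_0}+\tfrac12\|w-z_{k_0}\|^2+\sum_{j=k_0+1}^ka_jM_j(w).$$
Now (C2) for $S_{k_0}$ and Proposition \ref{lower} give (C2) for $S'$.

For $S''$, condition (C2) follows from \eqref{prox}, from $\psi_k\le\phi$ and from (C2) for $S_{k-1}$. To prove (C1), put $\omega=a_k/(A+a_k)=1/d_k$ and $\omega''=d_k/A''\le\omega$. The point $w=(1-\omega)x+\omega z''$ satisfies $w-y_k=\omega(z''-z)$. By \eqref{descent} and convexity of $\ell_k$,
$$F(w)\le(1-\omega)F(x)+\omega\ell_k(z'')+\tfrac12\omega^2\|z''-z\|^2\one.$$
Since $x''=x+(\omega''/\omega)(w-x)$ and $A''\omega''\omega=1$, convexity of $F$ yields
$$A''F(x'')\le AF(x)+d_k\ell_k(z'')+\tfrac12\|z''-z\|^2\one\le c''\one-s.\qedhere$$
\end{proof}

A trial step may reduce the slack of an individual objective. The next proposition shows that it reduces no average of the slacks with weights in $\Lambda$.

\begin{proposition}\label{slack}
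In every iteration $k$, we have $\langle\lambda,s'-s_{k-1}\rangle\ge0$ for all $\lambda\in\Lambda$.
\end{proposition}
\begin{proof}
Write $S_{k-1}=(A,x,z,c,s)$ and drop the index $k$ from $a_k,b_k,d_k$. Put $V=c\one-s$ and $V'=c'\one-s'$. We must show that $\langle\lambda,V'-V\rangle\le c'-c$.

If $b>0$, then step $k-1$ belongs to the same epoch and was accepted. So $x=y_{k-1}-G_{k-1}$ and
$$V_i/A=f_i(y_{k-1})-\langle\nabla f_i(y_{k-1}),G_{k-1}\rangle+g_i(x)+\tfrac12\|G_{k-1}\|^2.$$
Apply \eqref{coco} with $w=y_{k-1}$ and $y=y_k$, and complete the square. This gives
$$V_i/A\ge\ell_{k,i}(x)+\tfrac12\|q_i\|^2,\qquad q_i:=\nabla f_i(y_k)-\nabla f_i(y_{k-1})+G_{k-1}.$$
Since $A\ge ab$ and $\frac12\|q_i\|^2\ge\langle q_i,G_k\rangle-\frac12\|G_k\|^2$, we obtain
\begin{equation}\label{old}
V_i\ge A\ell_{k,i}(x)-b\langle q_i,z'-z\rangle-\tfrac12ab\|G_k\|^2.
\end{equation}
If $b=0$, then \eqref{old} holds by (C1) and \eqref{descent}.

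On the other hand, \eqref{avg} and convexity give
$$V_i'\le A\ell_{k,i}(x)+b\ell_{k,i}(z)+d\ell_{k,i}(z')+\tfrac12A'\|G_k\|^2.$$
Subtracting \eqref{old} and using $A'+ab=a^2$, we get
$$V_i'-V_i\le b\ell_{k,i}(z)+d\ell_{k,i}(z')+b\langle q_i,z'-z\rangle+\tfrac12\|z'-z\|^2.$$
When $b>0$, the function $\ell_{k,i}-\ell_{k-1,i}+P_{k-1}$ is affine with gradient $q_i$, and $P_{k-1}(z)=M_{k-1}(z)$. Writing $\langle q_i,z'-z\rangle$ as a difference of its values gives
$$V_i'-V_i\le a\ell_{k,i}(z')-b\ell_{k-1,i}(z')+bP_{k-1}(z')+b\big[\ell_{k-1,i}(z)-M_{k-1}(z)\big]+\tfrac12\|z'-z\|^2.$$
Average this with weights $\lambda\in\Lambda$. By \eqref{model}, the first three terms contribute at most $aM_k(z')$. The bracket contributes at most $b[h(\ell_{k-1}(z))-M_{k-1}(z)]\le0$. The total is therefore at most $c'-c$.
\end{proof}

We can now count the epochs.

\begin{proposition}\label{count}
Under Assumption \ref{ass}, $E_k\le364\,m\log(200k^2D/r)$ for all $k\ge2$.
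\end{proposition}
\begin{proof}
Let $\Phi(s)=\sum_i\log s_i$. We show that each completed epoch increases $\Phi$ by a fixed amount, and then bound $\Phi$ from above.

Consider an epoch that starts with slack $\bar s$ and ends with iteration $j$. Put $\rho_i=s_{j,i}/\bar s_i-1$, so that $\max_i|\rho_i|=1/14$. Since the safe step keeps the slack unchanged, Proposition \ref{slack} gives $\langle\lambda,s_j-\bar s\rangle\ge0$ for all $\lambda\in\Lambda$. Choose $\lambda\in\Delta^m$ with $\lambda_i$ proportional to $(1-\frac1{13}\operatorname{sgn}\rho_i)p_i$. Then $\frac67\le\lambda_i/p_i\le\frac76$, so $\lambda\in\Lambda$. As $p_i\bar s_i$ does not depend on $i$, we obtain
$$\sum_i\rho_i\ge\frac1{13}\sum_i|\rho_i|.$$
For $|\rho|\le1/14$ we have $\log(1+\rho)\ge\rho-\frac{\rho^2}{2(1-|\rho|)}\ge\rho-\frac{|\rho|}{26}$. Hence
\begin{equation}\label{gain}
\Phi(s_j)-\Phi(\bar s)\ge\frac1{26}\sum_i|\rho_i|\ge\frac1{364}.
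\end{equation}

Next, \eqref{first} with $w=x^*$ and $v\ge\phi^*$ give $\|x^+-x^*\|\le D$, and so $r\le2D$. By Proposition \ref{valid} and Lemma \ref{cert}, every $z_j$ is within $2D$ of $x^+$. The same holds for $x_1$, and hence for every $x_j$ by \eqref{avg2}.

Fix $j\ge2$, and put $\eta=r/(200D)\le1/100$ and $w=(1-\eta)x^++\eta x_j$. Then $\|w-x_0\|\le1.01r$. The definition of $v$ gives $\ell_{1,i}(x^+)\le v-r^2/2$. Condition (C1), and (C2) at $x^+$, give
$$\ell_{1,i}(x_j)\le F_i(x_j)\le\frac{c_j-s_{j,i}}{A_j}\le v+\frac{r^2}{2A_j}-\frac{s_{j,i}}{A_j}.$$
Using convexity of $\ell_{1,i}$ and $A_j\ge19/20$, we find
$$Q_i(w)\le v-\frac{\eta s_{j,i}}{A_j}+\frac{r^2}2\Big(\eta+\frac\eta{A_j}+1.01^2-1\Big)\le v-\frac{\eta s_{j,i}}{A_j}+\frac{r^2}{40}.$$
That is, $t(w)\ge\eta s_j/A_j>0$. The choice of $x_1$ implies $\prod_it_i(w)\le\prod_i(s_{1,i}/A_1)$. Since $A_j/A_1\le j^2$ by Theorem \ref{growth},
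\begin{equation}\label{cap}
\Phi(s_j)-\Phi(s_1)\le m\log\frac{A_j}{\eta A_1}\le m\log\frac{200j^2D}r.
\end{equation}
If $E_k=0$, the claim follows from $r\le2D$. Otherwise, add \eqref{gain} over the completed epochs and apply \eqref{cap} at the last iteration $j\le k$ that ended an epoch.
\end{proof}

We state the main theorem for the original problem, without normalization.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds. For every $k\ge1$, the point $\hat x_k$ produced by Algorithm \ref{alg} with $k$ gradient evaluations satisfies $F(\hat x_k)\le F(x_0)$ and
\begin{equation}\label{rate}
u_0(\hat x_k)\le\phi(\hat x_k)-\phi^*\le\frac{LD^2}{\max\left\{\tfrac12k(k+3),\ \big(k-2400\,m\log(4k)\big)_+^2\right\}}.
\end{equation}
Under the standard hypothesis, the same bound holds with $R$ in place of $D^2$.
\end{theorem}
\begin{proof}
By Lemma \ref{compare}, only the inequality $F(\hat x_k)\le F(x_0)$ and the last inequality in \eqref{rate} need proof. We may use the normalization and assume $r>0$. Proposition \ref{valid}, Lemma \ref{cert} and the output rule give
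\begin{equation}\label{out}
\phi(\hat x_k)\le\min\Big\{v,\ \phi^*+\frac{D^2}{2A_k}\Big\}.
\end{equation}
Since $v\le0$, we have $F(\hat x_k)\le F(x_0)$. Also, \eqref{first} with $w=x^*$ gives
\begin{equation}\label{small}
v-\phi^*\le\tfrac12D^2-\tfrac12\|x^*-x^+\|^2=\langle x^*-x_0,x^+-x_0\rangle-\tfrac12r^2\le\min\{\tfrac12D^2,\ rD\}.
\end{equation}
The bound $2D^2/(k(k+3))$ now follows from \eqref{small} for $k=1$, and from Theorem \ref{growth} for $k\ge2$.

For the other bound we may assume $k>2400\,m\log(4k)$, so that $k\ge5$. If $r\le D/k^2$, then \eqref{out} and \eqref{small} give $\phi(\hat x_k)-\phi^*\le D^2/k^2$, which suffices. Otherwise, Proposition \ref{count} gives
$$E_k\le364\,m\log(200k^4)\le1456\,m\log(4k).$$
By Theorem \ref{growth}, $\sqrt{2A_k}\ge k-2400\,m\log(4k)$, and \eqref{out} completes the proof.
\end{proof}

We have not optimized the constant $2400$. The second term in the maximum takes over only when $k/\log k$ exceeds a large multiple of $m$. Before that, \eqref{rate} is the bound of \cite{huang2} with $D^2$ in place of $R$. The theorem counts gradient evaluations in the worst case and makes no claim about running time.

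\section{Optimality of the Convergence Rate}
Fix $L,R_0>0$. Consider deterministic methods that know $x_0$, $L$, $R_0$ and the $g_i$, make at most $k$ gradient evaluations, and return a point $\hat x$. Let $\mathcal E_m(k)$ be the infimum over these methods of the worst value of $u_0(\hat x)$. The worst case is taken over all problems \eqref{mop}, in any dimension, that have $m$ objectives and satisfy the standard hypothesis with $R\le R_0$.

We use the following result of Drori \cite{drori}. Let $\theta_0=1$, let $\theta_j=\frac12(1+\sqrt{1+4\theta_{j-1}^2})$ for $1\le j<k$, and let $\theta_k=\frac12(1+\sqrt{1+8\theta_{k-1}^2})$. Consider convex functions $f$ on $\R^n$, $n\ge k+1$, with $L$-Lipschitz gradient and a minimizer within $\sqrt{R_0}$ of $x_0$. On this class, the minimax value of $f(\hat x)-\min f$ for deterministic methods with $k$ first-order oracle calls is $LR_0/(2\theta_k^2)$.

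\begin{theorem}
If $k>2400\,m\log(4k)$, then
$$\frac{LR_0}{(k+3+\frac12\log k)^2}\le\mathcal E_m(k)\le\frac{LR_0}{(k-2400\,m\log(4k))^2}.$$
Hence $k^2\mathcal E_m(k)\to LR_0$ as $k\to\infty$ for every fixed $m$, and more generally for $m=o(k/\log k)$. Algorithm \ref{alg} attains this limit.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{main}. For the lower bound, take $f_1=\dots=f_m=f$ and $g_i=0$, with $f$ in the class above. Then $u_0=f-\min f$, and the standard hypothesis holds with $R=\operatorname{dist}(x_0,\arg\min f)^2\le R_0$. Thus $\mathcal E_m(k)\ge LR_0/(2\theta_k^2)$.

For $1\le j<k$ we have $\theta_{j-1}\ge(j+1)/2$ and $\theta_j\le\theta_{j-1}+\frac12+\frac1{8\theta_{j-1}}$. Summing gives $\theta_{k-1}\le\frac{k+1}2+\frac14\log k$. Therefore
$$\sqrt2\,\theta_k\le\sqrt2+2\theta_{k-1}\le k+3+\tfrac12\log k.\qedhere$$
\end{proof}

\begin{thebibliography}{99}
\bibitem{ba} J. Bok and J. M. Altschuler. Optimized methods for composite optimization: a reduction perspective. arXiv:2506.23756.
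\bibitem{drori} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39, 2017. arXiv:1606.01424.
\bibitem{dt} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145, 2014.
\bibitem{huang} C. Huang. Fast accelerated proximal gradient method with new extrapolation term for multiobjective optimization. arXiv:2507.06737.
\bibitem{huang2} C. Huang. The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization. arXiv:2611.06125.
\bibitem{optista} U. Jang, S. Das Gupta and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
\bibitem{kf} D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.} 159, 2016.
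\bibitem{nes} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{nfy} Y. Nishimura, E. H. Fukuda and N. Yamashita. Monotonicity for multiobjective accelerated proximal gradient methods. arXiv:2206.04412.
\bibitem{ppr} C. Park, J. Park and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. \emph{Appl. Math. Optim.} 88, 2023.
\bibitem{ren} J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.} 40, 1988.
\bibitem{sp} K. Sonntag and S. Peitz. Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems. arXiv:2207.12707.
\bibitem{tfy} H. Tanabe, E. H. Fukuda and N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.} 86, 2023.
\bibitem{tfy2} H. Tanabe, E. H. Fukuda and N. Yamashita. A globally convergent fast iterative shrinkage-thresholding algorithm with a new momentum factor for single and multi-objective convex optimization. arXiv:2205.05262.
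\bibitem{merit} H. Tanabe, E. H. Fukuda and N. Yamashita. New merit functions for multiobjective optimization and their properties. \emph{Optimization} 73, 2024.
\bibitem{item} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
\bibitem{zy} J. Zhang and X. Yang. The convergence rate of the accelerated proximal gradient algorithm for multiobjective optimization is faster than $O(1/k^2)$. arXiv:2312.06913.
\end{thebibliography}
\end{document}
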